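# A Short Boundedness Proof for Memory Augmented Neural Network Backstepping, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthirayan and Khargonekar state that their backstepping memory augmented neural network (MANN) controller makes a strict feedback plant of order $n$ uniformly ultimately bounded when one common gain $K$ is large. We give an elementary proof under two hypotheses that their argument uses but their statement omits: the control coefficients are positive, and the functions to be approximated are bounded independently of $K$ on bounded inputs. The proof consists of three scalar differential inequalities and one induction. The second hypothesis cannot be dropped, since we show that the printed statement is false for $n=3$. It is also restrictive, since for $n\ge2$ it cannot hold along all solutions. The same proof dispenses with it if each stage has its own gain, chosen large after the preceding ones. For $n=1$ this requires no change to the controller.

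## 1 Introduction

An external memory lets a learning system reuse what it has recently seen [3]. Inside a feedback loop, the memory is also an extra state, which is driven by the tracking error and acts back on it. This paper asks how much analysis is needed to show that such a loop stays bounded.

Adaptive backstepping goes back to Kanellakopoulos, Kokotović and Morse [4]. Lewis, Yeşildirek and Liu [5] developed update laws for two-layer neural networks (NNs). Zhang, Ge and Hang [6] combined such laws with integral Lyapunov functions to control strict feedback systems. Muthirayan and Khargonekar attached a working memory to an NN controller in [2], and to every stage of the design of [6] in [1].

The main result of [1], its Theorem 2, asserts uniform ultimate boundedness (UUB). The only proof we know is the original one. It builds an integral Lyapunov function and imports from [6] estimates for the networks around ideal weights. It then assumes a bound on the memory, checks that bound afterwards, and argues that the network inputs remain in the approximation domain.

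We bound the actual weights directly and treat the network output as a disturbance. The integral Lyapunov function, the ideal weights, the imported estimates and the provisional memory bound all disappear. For plants with positive control coefficients, we obtain:

1. a short proof of the main theorem of [1], under a weakened form of the approximation hypothesis used in its proof (Theorem 2);
2. by the same argument, UUB with no approximation hypothesis, for the original controller when $n=1$ (Theorem 1) and with stagewise gains for every $n$ (Theorem 3);
3. counterexamples to the common-gain statement without that hypothesis (Proposition 1).

We therefore do not prove the statement exactly as printed, because in that form it is false.

Several ingredients are borrowed. Bounding weights through leakage is the idea of Ioannou and Kokotović [7]. Our identity for the weights is the usual computation of [5, 6] with the ideal weights set to zero. Dominating the memory output by the $k_z$ term is due to [1]. Choosing high gains in succession is the semiglobal backstepping technique of Teel and Praly [8], and our stagewise argument on a maximal interval follows the pattern of Bechlioulis and Rovithakis [9]. Tyukin and Prokhorov [10] criticized ultimate bounds that depend on uncontrolled weight sizes. Ortega and Panteley [11] argued, for a different scheme, that stability does not come from the adaptation.

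Section 2 sets up the problem and Section 3 recalls the architecture. Section 4 gives the control algorithm and the stability results. Section 5 discusses the hypothesis and the counterexamples. The proofs are in the Appendix.

## 2 Problem Preliminaries

### 2.1 Problem Setup

Write $\mathbf x_k=(x_1,\dots,x_k)$ and $x_{n+1}=u$. The plant is

$$\dot x_k=f_k(\mathbf x_k)+g_k(\mathbf x_k)x_{k+1},\qquad k=1,\dots,n. \tag{1}$$

Its state is measured, and $x_1$ is to follow a command $y_d$. Norms are Euclidean for vectors and Frobenius for matrices.

**Assumption 1.** (i) Each $f_k$ is continuous. Each $g_k$ is $C^1$ and has a known $C^1$ bound $\mathbf g_k\ge g_k>0$. (ii) The signals $y_d,\dot y_d,\dots,y_d^{(n)}$ are continuous and bounded.

The assumption in [1] is written for $|g_k|$, but the Lyapunov function used there is positive only when $g_k>0$. We set $\beta_k=\mathbf g_k/g_k\ge1$.

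### 2.2 Objective

The errors $e_k$, weights $Z_k$ and memories $\mu_k$ defined below are coordinates for the closed loop. The loop is *UUB* if all solutions starting in some ball around the origin exist for all later times and obey a common bound after a common delay, independently of the initial time (cf. [13, Definition 4.6]). Our estimates depend on $y_d$ only through the bounds in Assumption 1, so we take the initial time to be $0$.

## 3 Control Architecture

### 3.1 Networks

Stage $k$ receives a target $x_{k,d}$, starting with $x_{1,d}=y_d$, and forms the error $e_k=x_k-x_{k,d}$. Its network has $N$ hidden units and weights $Z_k=(W_k,V_k)$. Here $W_k=[w_k;b_k]$, with $w_k\in\mathbb R^N$ and a scalar bias $b_k$. The input and hidden layer are

$$\tilde x_k=[\mathbf x_k;\,y_d;\dots;y_d^{(k)};\,Z_1;\dots;Z_{k-1}],\qquad \xi_k=[\tilde x_k;1],$$

$$q_k=\sigma(V_k^\top\xi_k),\qquad \hat\sigma_k=[q_k;1].$$

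The Jacobian of $\hat\sigma_k$ with respect to $V_k^\top\xi_k$ is denoted by $\hat\sigma_k'$. Its last row is zero.

The activation is unspecified in [1] and logistic in [2]. We allow any bounded $C^2$ function $\sigma$, and fix $S$ with $\|\hat\sigma_k\|\le S$.

### 3.2 Memory Interface

The memory $\mu_k$ has columns $\mu_{k,1},\dots,\mu_{k,n_s}\in\mathbb R^N$. With $z_k=\operatorname{softmax}(\mu_k^\top q_k)$ and a constant $c_w\ge0$, the write operation is

$$\dot\mu_{k,j}=z_{k,j}\,(-\mu_{k,j}+c_wq_k+w_ke_k). \tag{2}$$

The read operation returns $\mu_kz_k$, and the network output is

$$\hat h_k=W_k^\top\hat\sigma_k+w_k^\top\mu_kz_k. \tag{3}$$

Since $z_k$ is a probability vector,

$$|\hat h_k|\le S\|W_k\|+\|W_k\|\|\mu_k\|. \tag{4}$$

## 4 Backstepping MANN Control Algorithm and Stability

Give stage $k$ a gain $\lambda_k>0$ and a leakage rate $\kappa_k=1/\sqrt{\lambda_k}$. With $e_0=e_{n+1}=0$, the control law is

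$$x_{k+1,d}=-\frac{K_ke_k+\mathbf g_{k-1}e_{k-1}+\hat h_k}{\mathbf g_k},\qquad u=x_{n+1,d}, \tag{5}$$

$$K_k=\lambda_k\big(1+\|W_k\|\|\mu_k\|+\Gamma_k\big), \tag{6}$$

where

$$\Gamma_k=\int_0^1\theta\,\mathbf g_k(\mathbf x_{k-1},x_{k,d}+\theta e_k)\,d\theta+\|\xi_kW_k^\top\hat\sigma_k'\|^2+\|\hat\sigma_k'V_k^\top\xi_k\|^2\ge0.$$

The update laws are

$$\begin{aligned}\dot W_k&=C_w\big[(\hat\sigma_k-\hat\sigma_k'V_k^\top\xi_k)e_k-\kappa_kW_k\big],\\ \dot V_k&=C_v\big[\xi_ke_kW_k^\top\hat\sigma_k'-\kappa_kV_k\big],\end{aligned} \tag{7}$$

with $C_w,C_v>0$. The controller of [1, Theorem 2], in which $k_z=K$ and $\kappa=1/\sqrt K$, is the case $\lambda_1=\dots=\lambda_n=K$. (In $\Gamma_1$, [1] prints $g_1$ for $\mathbf g_1$. Our proofs cover both readings.)

Substituting (5) into (1) gives every stage the same form:

$$\begin{aligned}\beta_k\dot e_k&=-K_ke_k-\hat h_k+d_k,\\ d_k&=\beta_k(f_k-\dot x_{k,d})+\mathbf g_ke_{k+1}-\mathbf g_{k-1}e_{k-1}.\end{aligned} \tag{8}$$

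Solutions are always taken maximal. The errors are locally Lipschitz in time, and relations involving derivatives are meant almost everywhere.

### 4.1 One Stage and the First Order System

Fix any $R\ge1$, which will bound the initial data. Let $c=\min(C_w,C_v)$ and $C=\max(C_w,C_v)$. For $D\ge1$ define

$$B=R\sqrt{C/c}+1,\qquad A=1+D+SB,\qquad A'=SC\,(RD+A/c),$$

$$\Lambda(D)=\max\{2A,\,4A'^2\}.$$

The lemma concerns a single stage, so we omit its index.

**Lemma 1.** *Suppose that $|e|,\|Z\|,\|\mu\|\le R$ at time $0$, that $\beta\le D$ and $|d|\le D$ on $[0,T)$, and that $\lambda\ge\Lambda(D)$. Then on $[0,T)$*

$$\begin{aligned}|e(t)|&\le|e(0)|\exp(-\lambda t/D)+A/\lambda\;\le\;R+\tfrac12,\\ \|Z(t)\|&\le(B-1)\exp(-ct/\sqrt\lambda)+A'/\sqrt\lambda\;\le\;B-\tfrac12,\\ \|\mu_j(t)\|&\le c_wS+B(R+1)\quad\text{for every column }j.\end{aligned} \tag{9}$$

For a first order plant, $d_1=\beta_1(f_1-\dot y_d)$ does not involve the gain. This yields a semiglobal form of Theorem 1 of [1].

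**Theorem 1.** *Let $n=1$ and let Assumption 1 hold. There is a constant $D$ such that, for every gain $\lambda_1=K\ge\Lambda(D)$, all solutions with $|e_1(0)|,\|Z_1(0)\|,\|\mu_1(0)\|\le R$ exist and satisfy (9) for all $t\ge0$. In particular, the closed loop is UUB.*

### 4.2 The $n$th Order System

In [1], network $k$ is meant to approximate

$$h_k=\beta_kf_k+e_k\,\dot{\mathbf x}_{k-1}^\top\int_0^1\theta\,\nabla_{\mathbf x_{k-1}}\beta_k\,d\theta-\dot x_{k,d}\int_0^1\beta_k\,d\theta, \tag{10}$$

where the integrands are evaluated at $(\mathbf x_{k-1},x_{k,d}+\theta e_k)$.

The proof in [1] supposes that, on a large enough ball of inputs, $h_k$ is within $\epsilon_k$ of a network with ideal weights $W_k^*,V_k^*$. It holds these quantities fixed as $K$ grows, which is how it obtains an error radius $O(1/K)$. On that ball it follows that $|h_k|\le S\|W_k^*\|+\epsilon_k$. We use only this consequence, and only along the solution under study.

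**Assumption 2.** For a given function $H$ that does not depend on $K$, the solution satisfies $|h_k|\le H(\rho)$ whenever $\|\tilde x_k\|\le\rho$, for $k=2,\dots,n$.

The proof invokes this at one radius $\rho$ per stage, and that radius is independent of $K$.

**Theorem 2 (common gain).** *Let Assumption 1 hold, let $\lambda_1=\dots=\lambda_n=K$, and fix $R$ and $H$. There are constants $D_1,\dots,D_n$, independent of $K$, with the following property. If $K\ge\max_k\Lambda(D_k)$, then every solution that satisfies Assumption 2 and starts with*

$$|e_k(0)|\le R/K,\qquad \|Z_k(0)\|\le R,\qquad \|\mu_k(0)\|\le R\qquad(1\le k\le n)$$

*exists for all $t\ge0$, has bounded $x$ and $u$, and satisfies (9) in stage $k$ with $D=D_k$.*

If all solutions satisfy Assumption 2, as the argument of [1] supposes, this is the UUB conclusion of [1]. The ultimate bounds are $O(1/K)$ for the errors and $O(1/\sqrt K)$ for the weights. For large $R$, our initial set contains the one in [1], which has errors $O(1/K)$, weights near fixed ideal values and memories in a compact set.

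Section 5 shows that this supposition fails for $n\ge2$. The next result does not need it.

**Theorem 3 (stagewise gains).** *Let Assumption 1 hold and fix $R$. There are constants $D_k$, depending on the gains only through $\lambda_1,\dots,\lambda_{k-1}$, with the following property. If the gains are chosen successively so that $\lambda_k\ge\Lambda(D_k)$, then every solution with $|e_k(0)|,\|Z_k(0)\|,\|\mu_k(0)\|\le R$ for all $k$ exists for all $t\ge0$, has bounded $x$ and $u$, and satisfies (9) in stage $k$ with $D=D_k$. In particular, the closed loop is UUB, and the ultimate errors can be made arbitrarily small.*

The Appendix proves the three theorems together.

## 5 Discussion and Examples

### 5.1 The Strength of Assumption 2

Let $n\ge2$ and use a common gain. At a state with $e_1=0$ and $Z_1=0$, equations (5)–(7) give

$$\dot x_{2,d}=-K\,\frac{1+\mathbf g_1/2}{\mathbf g_1}\,(f_1+g_1x_2-\dot y_d).$$

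For all but one value of $x_2$, the function $h_2$ therefore grows linearly in $K$ at a fixed network input. So the gain-independent approximation used in [1] is unavailable, and Assumption 2 cannot hold for all solutions and all large $K$. For $n\ge2$, Theorem 2 is a criterion on individual solutions, and Theorem 3 is the result to use for design.

### 5.2 Illustration Using Third Order Systems

No other proof can remove the hypothesis from the common-gain statement.

**Proposition 1.** *Let $n=3$, $g_k=\mathbf g_k=1$, $y_d=0$ and $\lambda_k=K$. Fix any $C_w,C_v,c_w,N$ and $n_s$.*

*(i) Suppose $\sigma(0)=0$, as for $\tanh$. For the plant*

$$\dot x_1=x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=u$$

*and every $K>0$, there are unbounded solutions starting arbitrarily near the origin.*

*(ii) Suppose $\sigma'$ is bounded, as for the logistic function. For the plant*

$$\dot x_1=x_2-1,\qquad \dot x_2=x_3,\qquad \dot x_3=x_3^6+u$$

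*and every sufficiently large $K$, the solution starting with zero errors, weights and memories escapes in finite time.*

Both plants meet the printed hypotheses of [1, Theorem 2]. Part (i) refutes that statement for every gain. Part (ii), an instance of the peaking phenomenon [12], shows that large gains also fail with the logistic activation. We do not settle the common-gain case $n=2$ without Assumption 2.

## 6 Conclusion

With positive control coefficients, a stage of the MANN controller stays bounded for three reasons. Its gain dominates the network output, small errors keep the weights bounded, and each memory column relaxes towards a bounded vector. All that remains is to bound the derivative of the stage's target. The hypothesis implicit in [1] supplies that bound by assumption, and stagewise gains supply it by construction. A common gain alone does not suffice in general.

## 7 Appendix

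### 7.1 Proof of Lemma 1

Let $[0,T')$ be the largest initial subinterval of $[0,T)$ on which $\|Z\|<B$.

*Error.* On $[0,T')$, whenever $\lambda|e|>A$, equations (4), (6) and (8) give

$$\beta\frac{d|e|}{dt}\le-\lambda|e|+\|W\|\|\mu\|\,(1-\lambda|e|)+SB+D\le-(\lambda|e|-A).$$

The memory term drops out because $A\ge1$. Since $0<\beta\le D$, the positive part of $|e|-A/\lambda$ decays at rate at least $\lambda/D$. This is the first line of (9) on $[0,T')$.

*Weights.* Let $E=(\|W\|^2/C_w+\|V\|^2/C_v)^{1/2}$, so that $\sqrt c\,E\le\|Z\|\le\sqrt C\,E$. When $E^2$ is differentiated along (7), the two terms containing $eW^\top\hat\sigma'V^\top\xi$ cancel, leaving

$$E\dot E=e\,W^\top\hat\sigma-\kappa\|Z\|^2.$$

Hence

$$\dot E\le S\sqrt C\,|e|-c\kappa E. \tag{11}$$

This also holds almost everywhere on the set where $E=0$, since $\dot E=0$ there. Inserting the bound on $|e|$ and integrating gives

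$$E(t)\le\frac R{\sqrt c}\exp(-c\kappa t)+S\sqrt C\Big(\frac{RD}{\lambda}+\frac{A}{c\kappa\lambda}\Big).$$

As $\kappa\lambda=\sqrt\lambda\le\lambda$, this is the second line of (9). In particular $\|Z\|\le B-\frac12$ on $[0,T')$, so $T'=T$ by continuity.

*Memory.* By (2),

$$\frac{d\|\mu_j\|}{dt}\le z_j\big(c_wS+\|Z\||e|-\|\mu_j\|\big). \tag{12}$$

Thus $\|\mu_j\|$ cannot cross the level $c_wS+B(R+1)$, and it starts below that level. ∎

### 7.2 Proof of Theorems 1, 2 and 3

Theorem 1 is the case $n=1$ of Theorem 3. Take a solution as in Theorem 2 or 3. Let $[0,T)$ be the largest interval on which it exists and $|e_k|<R+1$ for all $k$.

We find, by induction on $k$, a constant $D_k\ge1$ with $\beta_k,|d_k|\le D_k$ on $[0,T)$. In step $k$, *bounded* means bounded by a constant that depends only on $R$, the plant, the bounds on the command, the fixed controller data, and

- the function $H$, in Theorem 2;
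- the gains $\lambda_1,\dots,\lambda_{k-1}$, in Theorem 3.

Suppose that $D_j$ has been found and $\lambda_j\ge\Lambda(D_j)$ for each $j<k$. By Lemma 1, the signals $Z_j$, $\mu_j$ and $\lambda_je_j$ are bounded for $j<k$. In Theorem 2, the last of these uses $K|e_j(0)|\le R$.

The gain $\lambda_j$ enters (5) only through the product $\lambda_je_j$. Starting from $x_{1,d}=y_d$ and using $|x_j-x_{j,d}|<R+1$, we find in turn that

$$x_1,\ x_{2,d},\ x_2,\ \dots,\ x_{k,d},\ x_k$$

are bounded. So are $\tilde x_k$, $\dot{\mathbf x}_{k-1}$, $\beta_k$, and every quantity in $d_k$ except possibly $\dot x_{k,d}$. For $k=1$, that derivative is $\dot y_d$. For $k\ge2$, we bound it as follows.

- *Theorem 2.* Assumption 2 bounds $h_k$. The first two terms on the right of (10) are bounded, and $\int_0^1\beta_k\,d\theta\ge1$. Hence $\dot x_{k,d}$ is bounded.
- *Theorem 3.* The target $x_{k,d}$ is a locally Lipschitz function of $\mathbf x_{k-1}$, of $y_d,\dots,y_d^{(k-1)}$, and of $Z_j,\mu_j$ for $j<k$. This function involves only the gains $\lambda_1,\dots,\lambda_{k-1}$. Its arguments are bounded, and so are their derivatives, by (1), (2), (7) and Assumption 1. Hence $\dot x_{k,d}$ is bounded.

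This defines $D_k$ and completes the induction.

Lemma 1 now applies to every stage, so (9) holds on $[0,T)$. The same successive substitution in (5) bounds $x$ and $u$. The solution thus stays in a compact set, with $|e_k|\le R+\frac12$ for all $k$. A finite $T$ would contradict maximality, so $T=\infty$. ∎

### 7.3 Proof of Proposition 1

*(i)* Since $\sigma(0)=0$, the set on which all $V_k$, $w_k$ and $\mu_k$ vanish is invariant. The closed loop is linear on this set:

$$K_k=a:=3K/2,\qquad \hat h_k=b_k,\qquad \dot b_k=\gamma e_k-\eta b_k,$$

where $\gamma=C_w$ and $\eta=C_w/\sqrt K$.

Try $x_k=s^{k-1}\exp(st)$ for $k\le4$, with $b_k=\gamma e_k/(s+\eta)$. Writing $P=a+\gamma/(s+\eta)$, equation (5) becomes $e_{k+1}=x_{k+1}+Pe_k+e_{k-1}$. We obtain a solution exactly when $e_4=0$, that is, when

$$F(s):=(s+P)(s^2+P^2+1)+P=0.$$

Keep $a,\eta>0$ fixed and let $\gamma\ge0$ vary. We claim that $F$ has no zero on the imaginary axis. First, $F(0)>0$. For $s=i\omega$ with $\omega>0$, we have $\operatorname{Re}P>0\ge\operatorname{Im}P$, so

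$$\operatorname{Im}\frac{F}{s+P}=2\operatorname{Re}P\,\operatorname{Im}P-\frac{\omega\operatorname{Re}P}{|s+P|^2}<0.$$

Negative $\omega$ follows by conjugation.

The monic sextic $(s+\eta)^3F(s)$ therefore has the same number of roots in the right half-plane for all $\gamma\ge0$. At $\gamma=0$,

$$F=s^3+as^2+(a^2+1)s+a^3+2a,$$

which violates the Routh–Hurwitz condition $a(a^2+1)>a^3+2a$. Having no imaginary root, this cubic has a root with $\operatorname{Re}s>0$. Hence $F$ has such a zero at $\gamma=C_w$ as well. The real part of the corresponding solution is unbounded, and so is every small nonzero multiple of it.

*(ii)* The initial plant state is $x=0$. Suppose that the solution exists on $[0,2/K]$. Let $T\le2/K$ be the largest time with $\int_0^T|x_3|\,dt\le\frac14$. On $[0,T]$ we have $|x_2|\le\frac14$, so

$$-\tfrac54t\le e_1\le-\tfrac34t.$$

The following estimates are uniform on $[0,T]$ as $K\to\infty$. By (11) and (12),

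$$\|Z_k\|=O\Big(\int_0^T|e_k|\,dt\Big),\qquad \|\mu_k\|=O\Big(1+\int_0^T\|Z_k\||e_k|\,dt\Big).$$

Apply these stage by stage.

- In stage 1, $Z_1=o(1)$, $\mu_1=O(1)$ and $K_1=O(K)$. Thus $e_2=x_2+K_1e_1+o(1)=O(1)$.
- In stage 2, $Z_2=o(1)$, $\mu_2=O(1)$ and $K_2=O(K)$. Thus $x_{3,d}=-K_2e_2+o(1)=O(K)$.
- In stage 3, $\int_0^T|e_3|\,dt=O(1)$. Thus $Z_3,\mu_3=O(1)$ and $K_3=O\big(K(1+x_3^2)\big)$.

Consequently

$$\dot x_3=x_3^6+K_3(x_{3,d}-x_3)+O(1). \tag{13}$$

For large $K$, this gives $\dot x_3\ge x_3^6/2$ whenever $|x_3|\ge K^{2/3}$. So $x_3$ never falls below $-K^{2/3}$, and it increases once it exceeds $K^{2/3}$. It follows that

$$\int_0^T|x_3|\,dt\le2K^{-1/3}+\int_{K^{2/3}}^\infty2v^{-5}\,dv<\tfrac14,$$

which forces $T=2/K$.

On $[1/K,2/K]$, the inequalities $K_k\ge K$ give $e_2\le\frac14-\frac34+o(1)\le-\frac13$, and then $x_{3,d}\ge K/3-o(1)$. By (13), $\dot x_3\ge x_3^6+K^2/4$ on this interval whenever $|x_3|\le K^{2/3}$. Combining the two ranges of $x_3$, we have $\dot x_3\ge(x_3^6+K^2)/4$ throughout the interval. Its length must then satisfy

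$$\frac1K\le\int_{-\infty}^{\infty}\frac{4\,dv}{v^6+K^2}=O(K^{-5/3}),$$

which is false for large $K$. ∎
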